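# Exact asymptotic limit for the spurious part of kernel regression level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the plug-in kernel estimator of a regression level set on the whole space, including the region where the design is sparse. For smooth designs, false positives in this region outweigh the classical boundary error. Their exact volume is given by a random walk series of Spitzer type, and it does not tend to zero for Gaussian covariates. A logarithmic offset restores the classical limit for every design, whether the level is given or defined by a probability. The critical size of the offset is determined.

## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, with design density $f$, regression function $r$ and conditional variance $q$. The level set $\mathcal L(t)=\{r\ge t\}$ collects the covariate values whose mean response reaches a threshold. Laloë and Servien (2013) estimated it by $\mathcal L_n(t)=\{x\in\mathbb R^d: r_n(x)\ge t\}$, where $r_n$ is the Nadaraya–Watson estimator with kernel $K$ and bandwidth $h$. Extending the result of Cadre (2006) for densities, Dang, Laloë and Servien (2020) stated that

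$$\sqrt{nh^d}\,\lambda\big(\mathcal L_n(t)\Delta\mathcal L(t)\big)\xrightarrow{\mathbb P}C_*:=\sqrt{\frac{2\tilde K}{\pi}}\int_{r^{-1}\{t\}}\frac{\sqrt{q/f}}{\|\nabla r\|}\,d\mathcal H. \tag{1}$$

Here $\lambda$ is Lebesgue measure, $\mathcal H$ is the $(d-1)$-dimensional Hausdorff measure and $\tilde K=\int K^2$. Their proof integrates over a compact set $\mathcal L(t^-)$ with $t^-<t$, and (1) is correct for that part of the error. The set $\mathcal L(t^-)$ is unknown, however, and for computations they suggest replacing it by a cube containing the data. We ask what the estimator does outside $\mathcal L(t^-)$.

The question is specific to regression. A density estimator is small where data are scarce, whereas $r_n$ is a ratio, and an isolated observation with $Y_i\ge t$ puts its whole window into $\mathcal L_n(t)$. We show that these windows form the leading term of the error, so that (1) fails as stated. For a Gaussian design in the plane, the error can converge to twice the area of the target. We give the exact error for a large class of designs, and the smallest offset that restores (1).

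The effect of sparse designs on smoothing is well known (Hall et al., 1997), and work on regression level sets often avoids it by assuming a compact support (Cavalier, 1997; Bobrowski et al., 2017). The closest results concern classification. Hall and Kang (2005) showed in dimension one that Pareto tails can dominate the excess risk of a kernel rule. Gadat et al. (2016) and Cannings et al. (2020) obtained tail-dependent rates for nearest neighbour rules. These works give orders of magnitude for the tail contribution under a loss weighted by the design. To our knowledge, neither an exact tail constant nor a sharp threshold for its removal was known.

The correction uses familiar devices: a ridge (Fan, 1993; Cheng et al., 1997), or an offset as in Rigollet and Vert (2009). The spurious components resemble the "crackle" of Adler et al. (2014), and the Gamma weights in our limit are those of the occupancy scheme of Karlin (1967).

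Section 2 contains the notation and assumptions. The results are stated and discussed in Section 3 and proved in Section 4.

## 2 Definitions, notations and assumptions

Let $d\ge2$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $Y$ takes values in a compact interval $J$. Put $m=nh^d$, $K_i(x)=K((x-X_i)/h)$ and

$$T_n(x)=\sum_{i\le n}K_i(x),\qquad f_n=T_n/m,\qquad S_n(x,u)=\sum_{i\le n}(Y_i-u)K_i(x).$$

For an offset $\tau=\tau_n\ge0$, define

$$\mathcal L_n^\tau(u)=\{x\in\mathbb R^d: T_n(x)>0,\ S_n(x,u)\ge\tau\},\qquad D_n^\tau=\lambda\big(\mathcal L_n^\tau(t)\Delta\mathcal L(t)\big).$$

If $t>0$, then $\mathcal L_n^0(t)$ is the estimator of Dang et al. (2020), and $\mathcal L_n^\tau(t)$ is obtained by adding the ridge $\tau/(tm)$ to the denominator $f_n$ of $r_n$. If $t\le0$, their convention $r_n=0$ on empty windows gives a set of infinite volume.

We write $\Omega=\{K>0\}$, $\omega=\lambda(\Omega)$, $\lambda_g(E)=\int_Eg$ and $I_g=\int_{r^{-1}\{t\}}g/\|\nabla r\|\,d\mathcal H$. The positive constants $c$ and $C$ may change from line to line. The following assumptions hold throughout.

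- Assumptions on $(X,Y)$:

  **A0** There is $t^-<t$ such that $G:=\mathcal L(t^-)$ is compact.

  **A1** On a neighbourhood of $G$, $r$ and $f$ are $C^2$, $q$ is continuous and $f>0$.

  **A2** The set $r^{-1}\{t\}$ is nonempty, and on it $\nabla r\ne0$ and $q>0$.

- Assumptions on the kernel, bandwidth and offset:

  **B1** $K$ is a bounded even probability density vanishing outside $B(0,1)$.

  **B2** $m\to\infty$, $mh^4\to0$ and $\tau_n=o(\sqrt m)$.

For exact tail constants we also use the following assumptions, in which $Q_x$ is the law of $Y$ given $X=x$.

- Assumptions on the sparse region:

  **T1** $V(w)=\lambda(f>1/w)$ is absolutely continuous for large $w$, and $wV'(w)\sim v(w):=c_0w^\gamma(\log w)^\rho$ as $w\to\infty$, with $c_0>0$, $\gamma<1$ and $\rho\in\mathbb R$.

  **T2** $f\in C^1(\mathbb R^d)$, and for some $\beta\in[0,1)$ we have $\|\nabla f\|\le Cf^{1-\beta}$ and $hm^\beta\log^2m\to0$.

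  **T3** There is a law $Q$ with $Q((t,\infty))>0$ such that $\|Q_x-Q\|_{TV}=o(1/\log^2f(x))$ as $f(x)\downarrow0$.

The bandwidth condition in T2 follows from B2 when $\beta<1/4$. Gaussian and Student designs satisfy T1 and T2 for all bandwidths allowed by B2.

Let $U$ be uniform on $\Omega$, and let $Y_\infty\sim Q$ be independent of $U$. Let $(W_k)$ be the random walk whose steps have the law of $\zeta=(Y_\infty-t)K(U)$. By A0 and T3, $\mathbb E\zeta<0$ and $\mathbb P(\zeta>0)>0$. Hence the convex function $\kappa(\vartheta)=\omega(\mathbb Ee^{\vartheta\zeta}-1)$ has a unique positive zero $\theta$, the Lundberg exponent, and $\mu:=\kappa'(\theta)>0$. Finally, set

$$\Lambda(\tau)=\omega^\gamma\sum_{k\ge1}\frac{\Gamma(k-\gamma)}{k!}\,\mathbb P(W_k\ge\tau).$$

## 3 Theoretical results

### 3.1 Known $t$

The first result shows that the failure of (1) is the rule. It does not use T1–T3.

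**Theorem 1.** *Suppose that $\inf_x\mathbb P(Y\ge t\mid X=x)>0$.*

1. *If $f\in C^2(\mathbb R^d)$ has a bounded Hessian, then $\sqrt m\,\mathbb ED_n^0\to\infty$ and $\sqrt m\,D_n^0\to\infty$ in probability.*
2. *If $\lambda(f>0)=\infty$, $\Omega$ is star-shaped about $0$ and $h$ is nonincreasing in $n$, then $\sum_n\mathbb ED_n^0/n=\infty$. In particular $\limsup(\log n)^{1+\varepsilon}\,\mathbb ED_n^0=\infty$ for every $\varepsilon>0$.*

Part 1 covers every compactly supported $C^2$ design. The next theorem replaces (1).

**Theorem 2.** *Under T1–T3,*

$$\mathbb ED_n^\tau\sim\frac{C_*}{\sqrt m}+v(m)\Lambda(\tau_n)\qquad\text{and}\qquad\frac{D_n^\tau}{\mathbb ED_n^\tau}\xrightarrow{\mathbb P}1. \tag{2}$$

*If $\gamma=0$, then*

$$\Lambda(0)=-\log\mathbb P(W_k<0\text{ for all }k\ge1). \tag{3}$$

We now determine the offset that is needed. Put $M=\max\{|y-u|:y\in J,\ t^-\le u\le t\}$ and $c_*=16M^2\|K\|_\infty/(t-t^-)$.

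**Theorem 3.**

1. *If $\tau_n\ge c_*\log m$, then $\sqrt m\,D_n^\tau\to C_*$ in $L^2$. No assumption on the sparse region is needed.*
2. *Assume T1–T3 with $\gamma>-1/2$, and that $\zeta$ is nonarithmetic, which holds whenever $K$ is continuous. Write*
$$\theta\tau_n=(\gamma+\tfrac12)\log m+(\rho-1-\gamma)\log\log m+z_n.$$
*If $z_n\to z\in[-\infty,\infty]$, then*
$$\sqrt m\,D_n^\tau\xrightarrow{\mathbb P}C_*+\frac{c_0(\theta\mu)^\gamma}{(\gamma+1/2)^{1+\gamma}}\,e^{-z}.$$

### 3.2 Unknown $t$

Let $P(u)=\mathbb P(r(X)\ge u)$, and suppose that only $p=P(t)$ is given. Let $\Pi_n$ be the smallest box with sides parallel to the axes that contains $X_1,\dots,X_n$. Let $E_n\supset\Pi_n$ be any measurable random set, such as $\mathbb R^d$ or the cube suggested by Dang et al. (2020). Define

$$P_n(u)=\int_{E_n\cap\mathcal L_n^\tau(u)}f_n,\qquad t_n=\sup\{u:P_n(u)\ge p\}.$$

Under T1–T3, let $U_1$ be the uniform variable in the first step of the walk, and put

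$$B=\omega^\gamma\sum_{k\ge1}\frac{\Gamma(k-\gamma)}{(k-1)!}\,\mathbb E\big[K(U_1)\mathbb 1_{W_k\ge0}\big].$$

**Theorem 4.**

1. *If $\tau_n\ge c_*\log m$, then, without T1–T3,*
$$\sqrt m\,(t_n-t)\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\sqrt m\,\lambda\big(\mathcal L_n^\tau(t_n)\Delta\mathcal L(t)\big)\xrightarrow{\mathbb P}C_*.$$
2. *Assume T1–T3, $\tau=0$, and $\mathbb P(W_k=0)=0$ for all $k\ge1$. With $w_n=v(m)/m$,*
$$t_n-t=\frac{B}{I_f}\,w_n+o_{\mathbb P}(w_n+m^{-1/2})\qquad\text{and}\qquad\frac{\lambda(\mathcal L_n^0(t_n)\Delta\mathcal L(t))}{C_*/\sqrt m+v(m)\Lambda(0)}\xrightarrow{\mathbb P}1.$$
*If $\gamma>1/2$, the part of the error inside $G$ equals $(BI_1/I_f+o_{\mathbb P}(1))\,w_n$, which is of larger order than $m^{-1/2}$.*

### 3.3 Discussion of the results

Take $X\sim\mathcal N(0,I_2)$, $Y\in\{0,1\}$, $r(x)=\frac14+\frac12e^{-\|x\|^2}$ and $t=\frac12$. The target is a disc of area $\pi\log2$, and $v\equiv2\pi$. For the uniform kernel on a disc, $W$ is a multiple of the simple random walk with up-probability $1/4$, which stays negative with probability $1/2$. By (2) and (3),

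$$\lambda\big(\mathcal L_n(t)\Delta\mathcal L(t)\big)\xrightarrow{\mathbb P}2\pi\log2$$

for every bandwidth satisfying B2. For any other kernel the limit is at least $2\pi\sum_k4^{-k}/k=2\pi\log(4/3)$. With a $C^2$ kernel and $h=n^{-0.3}$, this example meets the assumptions under which (1) was stated.

Under T3, Theorem 2 with $\tau=0$ gives the following picture.

- For $\mathcal N(0,I_d)$ we have $v(m)=(2\pi)^{d/2}(\log m)^{d/2-1}/\Gamma(d/2)$, so the error diverges when $d\ge3$.
- For $f\propto e^{-\|x\|^k}$ with $k\ge2$, we have $\gamma=0$ and $\rho=d/k-1$. The estimator is consistent if and only if $k>d$.
- For $f\propto\exp(-e^{\|x\|^d})$ the error is of order $1/\log m$. The exponent in Theorem 1(2) is therefore sharp.
- For a Student design with $\nu$ degrees of freedom, $\gamma=d/(d+\nu)$. If $\nu<d$, Theorem 4(2) shows that the cube recipe spoils the rate even inside $G$.
- For $f\propto(1-\|x\|^2)_+^\alpha$ with $\alpha>1$, we have $\beta=1/\alpha=-\gamma$. For bandwidths satisfying T2, (1) holds if and only if $\alpha<2$, while $f\in C^2(\mathbb R^d)$ if and only if $\alpha>2$. Here it is the smoothness of the design that defeats (1).

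The critical offset depends on unknown quantities, but it need not be estimated: $\tau_n=\log^2m$ works for every design. With this choice, Theorem 4(1) needs no knowledge of $G$. It also covers $d=2$, and it dispenses with the conditions $nh^{d+2}/\log n\to\infty$ and $nh^{2d}\log^8n\to0$ of Dang et al. (2020).

## 4 Proofs

Throughout, $n$ is large and

$$a_n(x)=n\,\mathbb P(K_1(x)>0)=m\int_\Omega f(x-hu)\,du$$

is the mean number of observations in the window at $x$. Note that $\int a_n=\omega m$.

### 4.1 Proof of Theorem 1

**Sketch of the proof.** Where $a_n$ is of order one, a false positive has probability bounded below. A nonnegative $C^2$ function approaches zero slowly, so this region cannot be thin.

**Proof of Theorem 1.** Let $\Sigma_n=\{1\le a_n\le4\}$. By A1, $\Sigma_n\cap G=\emptyset$. For $x\in\Sigma_n$, the probability that exactly one $K_i(x)$ is positive and that the corresponding $Y_i$ is at least $t$ is at least $c\,a_n(1-a_n/n)^{n-1}\ge c$. Hence $\mathbb ED_n^0\ge c\lambda(\Sigma_n)$. Lemma 5 gives the statements on expectations, and (4) below gives the divergence in probability. □

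**Lemma 5.** *In case 1 of Theorem 1, $\sqrt m\,\lambda(\Sigma_n)\to\infty$. In case 2, $\sum_n\lambda(\Sigma_n)/n=\infty$.*

*Proof. Case 1.* We use the argument behind the inequality of Glaeser (1963). Suppose that $\varphi\ge0$, $\varphi(b)=4$ and $|\varphi''|\le2/\ell^2$ on $[b-\ell,b+\ell]$. Then $0\le\varphi(b\pm\ell)\le5\pm\ell\varphi'(b)$, so $|\varphi'(b)|\le5/\ell$. It follows that $\varphi\ge4-\frac52-\frac14>1$ on $[b,b+\ell/2]$.

Since $f$ is nonnegative with bounded Hessian, $\sqrt f$ is Lipschitz. As $f$ is integrable, it tends to $0$ at infinity. Fix $x_0$ with $f(x_0)>0$ and a unit vector $e$, and put $\varphi_n(b)=a_n(x_0+be)$. Let $b_n$ be the largest solution of $\varphi_n(b)=4$. Then $\liminf b_n>0$, and $\varphi_n<4$ on $(b_n,\infty)$. Set

$$l_n(e)=\int_0^\infty\mathbb 1_{\Sigma_n}(x_0+be)\,b^{d-1}\,db.$$

Call $R>0$ admissible if $|\varphi_n''|/m\le2/R^2$ on $[b_n-R/\sqrt m,\,b_n+R/\sqrt m]$. For such an $R$, the preceding paragraph gives $\sqrt m\,l_n(e)\ge Rb_n^{d-1}/2$.

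Consider a subsequence along which $b_n\to b_*\in(0,\infty]$. If $b_*=\infty$, a fixed small $R$ is admissible because the Hessian is bounded, and $b_n^{d-1}\to\infty$. If $b_*<\infty$, then $\omega f(x_0+be)=\lim\varphi_n(b)/m=0$ for all $b>b_*$. Therefore $\partial_e^2f(x_0+b_*e)=0$, and every fixed $R$ is eventually admissible by continuity of the Hessian. Thus $\sqrt m\,l_n(e)\to\infty$ for every $e$. Fatou's lemma in polar coordinates concludes.

*Case 2.* The windows $x-h\Omega$ decrease with $n$, so $a_{n+1}\le(1+1/n)a_n$. By Lebesgue's differentiation theorem, $a_n\to\infty$ almost everywhere on $\{f>0\}$. Since $\lambda(a_1\ge1)<\infty$, the set of $x$ with $a_1(x)<1$ and $a_n(x)\to\infty$ has infinite measure.

For such an $x$, let $k$ be the first index with $a_k(x)>4$, and let $j<k$ be the last index with $a_j(x)<1$. Then $a_{j+1}(x)\le2$, and $x\in\Sigma_n$ for $j<n<k$. Moreover

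$$\sum_{j<n<k}\frac1n\ge\log\frac{a_k(x)}{a_{j+1}(x)}\ge\log2.$$

Integrating over $x$ gives the claim. □

**Lemma 6.** *Let $F_x\ge0$ be jointly measurable and depend only on the observations with $X_i\in B(x,h)$. If $\int\mathbb EF_x\,dx<\infty$, then $\operatorname{Var}\int F_x\,dx\le Ch^d\int\mathbb EF_x^2\,dx$.*

*Proof.* The pairs with $\|x-y\|\le2h$ contribute at most $Ch^d\int\operatorname{Var}F_x\,dx$ to $\iint\operatorname{Cov}(F_x,F_y)$.

Now let $\|x-y\|>2h$. Put $p_x=\mathbb P(X\in B(x,h))$, which is at most $1/2$ uniformly in $x$. Let $A^x$ equal $(X,Y)$ if $X\in B(x,h)$, and a symbol $\dagger$ otherwise. Given functions $\varphi(A^x)$ and $\chi(A^y)$, subtract constants so that both vanish at $\dagger$. Their product is then zero, so their covariance is $-\mathbb E\varphi\,\mathbb E\chi$. Also $(\mathbb E\varphi)^2\le p_x\mathbb E\varphi^2$, whence $(\mathbb E\varphi)^2\le2p_x\operatorname{Var}\varphi$, and likewise for $\chi$. The maximal correlation of $A^x$ and $A^y$ is thus at most $2\sqrt{p_xp_y}$.

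For independent pairs $(A_i,A_i')$, the maximal correlation of the vectors $(A_i)$ and $(A_i')$ is the largest of the individual maximal correlations (Witsenhausen, 1975). By Cauchy–Schwarz, the distant pairs therefore contribute at most

$$2\Big(\int\sqrt{p_x\operatorname{Var}F_x}\,dx\Big)^2\le2\lambda(B(0,h))\int\operatorname{Var}F_x\,dx.\qquad\square$$

Since $d\ge2$, B2 gives $h^d=o(m^{-1/2})$. If $F_x$ is an indicator, the volume $D=\int F_x\,dx$ therefore satisfies

$$\operatorname{Var}D\le Ch^d\,\mathbb ED=o\big((\mathbb ED+m^{-1/2})^2\big). \tag{4}$$

### 4.2 Proofs of Theorems 2 and 3

**Sketch of the proof.** Inside $G$, the sum $S_n$ is asymptotically normal. Outside $G$, it is close to a compound Poisson process observed at time $mf(x)$. By T1, integrating over $x$ amounts to integrating this time against $v(m)s^{-1-\gamma}ds$. An exponential change of measure keeps the approximation accurate when $\tau$ grows.

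**Proof of Theorem 2.** Proposition 8 shows that the mean error inside $G$ is equivalent to $C_*/\sqrt m$. Passing to subsequences, we may assume that $\tau_n=O(\log m)$ or that $\tau_n/\log m\to\infty$. In the first case, Proposition 10 gives the mean error outside $G$. In the second, this mean error and $v(m)\Lambda(\tau_n)$ are both $o(m^{-1/2})$, by Lemmas 7 and 9. Convergence in probability follows from (4).

Formula (3) is the identity of Sparre Andersen and Spitzer, $\mathbb P(W_k<0\ \forall k\ge1)=\exp(-\sum_k\mathbb P(W_k\ge0)/k)$ (Feller, 1971, XII.7). □

**Proof of Theorem 3.** Part 1 follows from Proposition 8, (5) and (4). For part 2 with $z$ finite, insert the equivalent of Lemma 9(ii) into (2). The cases $z=\pm\infty$ follow because $\Lambda$ is nonincreasing. Finally, if $K$ is continuous, then $\mathbb P(0<\zeta<\varepsilon)>0$ for all $\varepsilon>0$, so $\zeta$ is nonarithmetic. □

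**Lemma 7.** *Let $\delta=(t-t^-)/4$ and $\theta_0=2/c_*$. For $x\notin G$ and $u\ge t-\delta$,*

$$\mathbb E\big[(1+T_n(x)^2)\mathbb 1_{x\in\mathcal L_n^\tau(u)}\big]\le Ca_n(x)\exp\big(-\theta_0\tau-c\,\mathbb ET_n(x)\big).$$

*In particular, if $\tau\ge c_*\log m$, then*

$$\mathbb E\int_{\mathcal L_n^\tau(t-\delta)\setminus G}(1+T_n^2)\le C/m. \tag{5}$$

*Proof.* The set $\mathcal L(t^-+\delta)$ is compact and lies in the interior of $G$. Hence $r\le t^-+\delta$ on $B(x,h)$. Put $\xi_i=(Y_i-t^--2\delta)K_i(x)$. Then

$$\mathbb E\xi_1\le-\delta\,\mathbb EK_1,\qquad\mathbb E\xi_1^2\le M^2\|K\|_\infty\mathbb EK_1,\qquad|\theta_0\xi_1|\le1.$$

Since $\theta_0=\delta/(2M^2\|K\|_\infty)$ and $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\theta_0\xi_1}\le1-\theta_0\delta\,\mathbb EK_1/2$.

On the event $\{x\in\mathcal L_n^\tau(u)\}$ we have $\sum\xi_i\ge\tau+\delta T_n$, and some $K_j(x)$ is positive. The variable to be bounded is therefore at most $Ce^{-\theta_0\tau}\sum_j\mathbb 1_{K_j>0}\exp(\theta_0\sum_i\xi_i)$. Taking expectations gives the first claim, and $\int a_n=\omega m$ gives (5). □

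The next proposition is the local limit of Dang et al. (2020), in the form needed here, with an offset and a moving level.

**Proposition 8.** *Let $u_n\to t$ be deterministic, and let $g\ge0$ be continuous on $G$. Then*

$$\sqrt m\,\lambda_g\big((G\cap\mathcal L_n^\tau(u_n))\setminus\mathcal L(u_n)\big)\qquad\text{and}\qquad\sqrt m\,\lambda_g\big(\mathcal L(u_n)\setminus\mathcal L_n^\tau(u_n)\big)$$

*both converge in $L^2$ to $\sqrt{\tilde K/(2\pi)}\int_{r^{-1}\{t\}}g\sqrt{q/f}\,\|\nabla r\|^{-1}d\mathcal H$.*

*Proof.* Note that $S_n>\tau$ implies $T_n>0$. Put $z=\sqrt m\,(r(x)-u_n)$. By A1, B1 and B2, uniformly on $G$,

$$m^{-1/2}\big(\mathbb ES_n(x,u_n)-\tau\big)=f(x)z+o(1),\qquad\operatorname{Var}S_n(x,u_n)\le Cm.$$

By Chebyshev's inequality, $x$ is misclassified with probability at most $C/(1+z^2)$. For fixed $\varepsilon>0$, the points with $|r-t|\ge\varepsilon$ thus contribute $O(1/m)$ to the mean volumes.

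For small $\varepsilon$, the flow of $\nabla r/\|\nabla r\|^2$ gives a $C^1$ diffeomorphism $\Psi$ from $r^{-1}\{t\}\times(t-\varepsilon,t+\varepsilon)$ onto $\{|r-t|<\varepsilon\}$, with $r(\Psi(y,u))=u$. Its Jacobian is continuous and equals $1/\|\nabla r(y)\|$ at $u=t$.

Fix $(y,z)$ with $z\neq0$, and take $x=\Psi(y,u_n+z/\sqrt m)$. Then $\operatorname{Var}S_n/m\to\tilde Kf(y)q(y)$, and the summands of $S_n$ are bounded. By Lindeberg's theorem, the misclassification probability tends to $\Phi(-|z|/\sigma)$, where $\Phi$ is the standard normal distribution function and $\sigma^2=\tilde Kq(y)/f(y)$. As $\int_0^\infty\Phi(-z/\sigma)\,dz=\sigma/\sqrt{2\pi}$, dominated convergence gives the limits of the means. By Lemma 6, the variances are $O(h^d\sqrt m)=o(1)$. □

Now assume T1–T3. On $\Omega\times J$, put $\pi(du,dy)=du\,Q(dy)$ and $\zeta(u,y)=(y-t)K(u)$. Take a Poisson process on $\mathbb R_+\times\Omega\times J$ with intensity $ds\otimes\pi$. Let $N_s$ be its number of points up to time $s$, and $Z_s$ the sum of $\zeta$ over these points. Then $\mathbb Ee^{\vartheta Z_s}=e^{s\kappa(\vartheta)}$.

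Set $\psi(s,\tau)=\mathbb P(N_s\ge1,Z_s\ge\tau)$. Conditioning on $N_s$ gives

$$\Lambda(\tau)=\int_0^\infty\psi(s,\tau)\,s^{-1-\gamma}\,ds. \tag{6}$$

This integral is positive. It is finite because $\psi(s,\tau)\le\min(\omega s,e^{s\kappa(\theta/2)})$ and $\kappa(\theta/2)<0$. We write $L=1+\tau$.

**Lemma 9.**

(i) *$\Lambda(\tau)\asymp L^{-1-\gamma}e^{-\theta\tau}$ for $\tau\ge0$.*

(ii) *If $\zeta$ is nonarithmetic, then $\Lambda(\tau)\sim\mu^\gamma\theta^{-1}\tau^{-1-\gamma}e^{-\theta\tau}$ as $\tau\to\infty$.*

(iii) *The fraction of the integral (6) coming from $s\notin[L/A,AL]$ tends to $0$ as $A\to\infty$, uniformly in $\tau\ge0$.*

*Proof.* We follow the Cramér–Lundberg method. Let $\tilde{\mathbb E}$ refer to the intensity $ds\otimes e^{\theta\zeta}\pi$, and put $k(z)=e^{-\theta z}\mathbb 1_{z\ge0}$. Since $\kappa(\theta)=0$,

$$e^{\theta\tau}\psi(s,\tau)=\tilde{\mathbb E}\big[k(Z_s-\tau)\mathbb 1_{N_s\ge1}\big]=:\tilde\psi(s,\tau). \tag{7}$$

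Under $\tilde{\mathbb E}$, the process $Z$ jumps at rate $\omega$, with mean jump $\mu/\omega$. For $\tau>0$, it follows that $\int_0^\infty\tilde\psi\,ds=\omega^{-1}\sum_j\tilde{\mathbb E}\,k(W_j-\tau)$.

The function $k$ is directly Riemann integrable, so the renewal theorem on the line applies (Feller, 1971, XI.9). In the nonarithmetic case it gives $\int_0^\infty\tilde\psi\,ds\to\mu^{-1}\int k=1/(\theta\mu)$. For span $\ell>0$, the integral equals $(\ell/\mu)\sum_{i\in\mathbb Z}k(i\ell-\tau)+o(1)$, which stays between two positive constants.

Fix $\varepsilon\in(0,1)$. For $a\ge-\theta$ we have $k(z)\le e^{az}$, so $\tilde\psi\le e^{s\kappa(\theta+a)-a\tau}$, where $\kappa(\theta+a)=a\mu+O(a^2)$. A small $a>0$ gives $\tilde\psi\le e^{-c\tau}$ for $s\le(1-\varepsilon)\tau/\mu$. A small $a<0$ gives $\tilde\psi\le e^{-cs}$ for $s\ge(1+\varepsilon)\tau/\mu$. For $s\le1$ we also have $\tilde\psi\le e^{-\tau}\tilde{\mathbb E}[e^{Z_s}\mathbb 1_{N_s\ge1}]\le Cse^{-\tau}$.

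Hence the range $|s\mu/\tau-1|>\varepsilon$ contributes $O(e^{-c\tau})$ both to $\int\tilde\psi\,ds$ and to $\int\tilde\psi\,s^{-1-\gamma}ds$. This proves (ii), and also (i) and (iii) for large $\tau$. For $\tau\le\tau_0$, use $\Lambda(\tau)\ge\Lambda(\tau_0)>0$ and $\psi(s,\tau)\le\psi(s,0)$. □

**Proposition 10.** *Under T1–T3, if $\tau_n=O(\log m)$, then $\mathbb E\lambda(\mathcal L_n^\tau(t)\setminus G)\sim v(m)\Lambda(\tau_n)$.*

*Proof.* Put $s(x)=mf(x)$. By T2, $\|\nabla\log(1+s)\|\le Cm^\beta$. Hence, for each fixed $R$,

$$|s(x')-s(x)|\le C_R\,hm^\beta\,(1+s(x))\qquad\text{if }\|x'-x\|\le Rh. \tag{8}$$

The marks $((x-X_i)/h,Y_i)$ that fall in $\Omega\times J$ form a binomial point process with intensity $\pi_x(du,dy)=s(x-hu)\,du\,Q_{x-hu}(dy)$. The sum of $\zeta$ over them is $S_n=S_n(x,t)$. By (8) and T3,

$$\|\pi_x-s(x)\pi\|_{TV}\le e_n(1+s(x))\quad\text{if }s(x)\le\sqrt m,\qquad\text{where }e_n\log^2m\to0. \tag{9}$$

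The set $\{s\le\sqrt m\}$ does not meet $G$. By T1, uniformly over measurable $H\ge0$,

$$\int_{\{0<s(x)\le\sqrt m\}}H(s(x))\,dx=(1+o(1))\int_0^{\sqrt m}H(s)\,v(m/s)\,\frac{ds}s. \tag{10}$$

Fix a large $A$, and split the complement of $G$ into

$$R_1=\{s<L/A\},\qquad R_2=\{L/A\le s\le AL\},\qquad R_3=\{s>AL\}\setminus G.$$

Write $p_n(x)=\mathbb P(x\in\mathcal L_n^\tau(t))$. The constants $c$ and $C$ below do not depend on $A$.

*The region $R_1$.* For $x\in R_1$, (8) gives $s\le2L/A$ on $B(x,h)$, so $a_n(x)\le2\omega L/A$. Fubini's theorem, (10) and $\gamma<1$ give

$$\int_{R_1}a_n\le\omega\int_{\{s\le2L/A\}}s(x)\,dx\le Cv(m)(L/A)^{1-\gamma}. \tag{11}$$

Moreover

$$p_n\le e^{-3\theta\tau}\,\mathbb E\Big[e^{3\theta S_n}\sum_j\mathbb 1_{K_j>0}\Big]\le Ca_ne^{Ca_n-3\theta\tau}.$$

For large $A$ we have $Ca_n\le\theta L/2$, and so $\int_{R_1}p_n\le CA^{\gamma-1}v(m)e^{-2\theta\tau}$.

*The region $R_3$.* If $s(x)\le\sqrt m$, then (9) and $\kappa(\theta/2)<0$ give

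$$p_n(x)\le\mathbb Ee^{\theta S_n/2}\le\exp\int(e^{\theta\zeta/2}-1)\,d\pi_x\le e^{-cs(x)}.$$

If $s(x)>\sqrt m$, Lemma 7 and (8) give $p_n(x)\le Ce^{-cs(x)}$, and such points fill a volume of at most $\sqrt m$. Since $v(m/s)\le Cv(m)s^{-\gamma}$ for $1\le s\le\sqrt m$, (10) yields

$$\int_{R_3}p_n\le Cv(m)e^{-cAL}+C\sqrt m\,e^{-c\sqrt m}.$$

By Lemma 9(i), $e^{-2\theta\tau}\le C\Lambda(\tau)$, and $v(m)\Lambda(\tau)$ exceeds a fixed power of $1/m$. Thus $R_1\cup R_3$ contributes at most $(\varepsilon_A+o(1))\,v(m)\Lambda(\tau)$, where $\varepsilon_A\to0$ as $A\to\infty$.

*The region $R_2$.* Here $O(\cdot)$ may depend on $A$. Tilt the law of each observation by the factor $e^{\theta(Y_i-t)K_i(x)}/M_x$, where $M_x$ is the normalising constant. By (9) and $\kappa(\theta)=0$,

$$M_x=1+\frac1n\int(e^{\theta\zeta}-1)\,d\pi_x=1+O(Le_n/n).$$

Writing $\tilde{\mathbb E}_x$ for the tilted expectation, we have

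$$e^{\theta\tau}p_n(x)=M_x^n\,\tilde{\mathbb E}_x\big[k(S_n-\tau)\mathbb 1_{T_n>0}\big].$$

The variable in brackets lies in $[0,1]$ and is a function of the marks. Under the tilted law, these form a binomial process with intensity $e^{\theta\zeta}\pi_x/M_x$, whose total mass is $O(L)$.

By the inequality $d_{TV}(\mathrm{Bin}(n,b),\mathrm{Poi}(nb))\le nb^2$ of Le Cam (1960), this process is within $O(L^2/n)$ of the Poisson process with the same intensity. The total variation distance between two Poisson processes is at most the norm of the difference of their intensities. By (9), we may therefore replace the intensity by $s(x)e^{\theta\zeta}\pi$ at a cost $O(Le_n)$. Comparing with (7), we obtain, uniformly on $R_2$,

$$e^{\theta\tau}\,|p_n(x)-\psi(s(x),\tau)|=O(Le_n+L^2/n)=o(1/L).$$

We have $v(m/s)\sim v(m)s^{-\gamma}$ uniformly for $s\in[L/A,AL]$, so $\lambda(R_2)=O(v(m)L^{-\gamma})$ by (10). By Lemma 9(i), the integrated approximation error is $o(v(m)\Lambda(\tau))$. Therefore

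$$\int_{R_2}p_n=v(m)\int_{L/A}^{AL}\psi(s,\tau)\,s^{-1-\gamma}\,ds+o\big(v(m)\Lambda(\tau)\big).$$

Let $A\to\infty$ and apply Lemma 9(iii). □

### 4.3 Proof of Theorem 4

In case 1, we set $w_n=0$ and $B=0$. In both cases, let $\eta_n=w_n+m^{-1/2}$.

**Proof of Theorem 4.** The coordinates $\Psi$ of Proposition 8 show that

$$\lambda_g\big(\mathcal L(u)\Delta\mathcal L(t)\big)=|u-t|\,(I_g+o(1))\qquad\text{as }u\to t. \tag{12}$$

Let $u_n^\pm=t+w_nB/I_f\pm\varepsilon\eta_n$. Proposition 11 and (12) with $g=f$ give $P_n(u_n^\pm)=p\mp\varepsilon I_f\eta_n+o_{\mathbb P}(\eta_n)$. Since $P_n$ is nonincreasing, $u_n^-\le t_n\le u_n^+$ with probability tending to one. This proves the statements about $t_n$. It remains true for some sequence $\varepsilon=\varepsilon_n\to0$, which we now use.

By Proposition 8 and (12), the nested sets $G\cap\mathcal L_n^\tau(u_n^\pm)$ differ in volume by $o_{\mathbb P}(\eta_n)$. Inside $G$ we may thus replace $t_n$ by $u_n^+$ at a cost $o_{\mathbb P}(\eta_n)$. Furthermore,

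$$\lambda\big((G\cap\mathcal L_n^\tau(u_n^+))\Delta\mathcal L(u_n^+)\big)=\frac{C_*+o_{\mathbb P}(1)}{\sqrt m},\qquad\lambda\big(\mathcal L(u_n^+)\Delta\mathcal L(t)\big)=\frac{BI_1}{I_f}w_n+o(\eta_n).$$

By the triangle inequality, the error inside $G$ equals both

$$\frac{C_*+o_{\mathbb P}(1)}{\sqrt m}+O_{\mathbb P}(w_n)\qquad\text{and}\qquad\Big(\frac{BI_1}{I_f}+o_{\mathbb P}(1)\Big)w_n+O_{\mathbb P}(m^{-1/2}).$$

The second expression gives the claim for $\gamma>1/2$.

Outside $G$, the error in case 1 is $O_{\mathbb P}(1/m)$ by (5). In case 2, Proposition 10 and (4) apply at every fixed level $u$ near $t$, with the corresponding constant $\Lambda_u(0)$. Since $\mathbb P(W_k=0)=0$ for all $k$, dominated convergence shows that $u\mapsto\Lambda_u(0)$ is continuous at $t$. By monotonicity in the level,

$$\lambda\big(\mathcal L_n^0(t_n)\setminus G\big)=v(m)\Lambda(0)+o_{\mathbb P}\big(v(m)+m^{-1/2}\big).$$

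As $w_n=o(v(m))$, adding the two parts completes the proof. □

**Proposition 11.** *In both cases of Theorem 4, for every deterministic sequence $u_n\to t$,*

$$P_n(u_n)=P(u_n)+Bw_n+o_{\mathbb P}(\eta_n).$$

*Proof.* Since $f>0$ near $G$, we have $G\subset\Pi_n$ with probability tending to one. Let $\chi=\mathbb 1_{\mathcal L_n^\tau(u_n)}-\mathbb 1_{\mathcal L(u_n)}$. The part of $P_n(u_n)$ coming from $G$ is then

$$\int_{\mathcal L(u_n)}f_n+\int_Gf\chi+\int_G(f_n-f)\chi.$$

The first term is an average of $n$ independent variables in $[0,1]$, with mean $P(u_n)+O(h^2)$. It therefore equals $P(u_n)+o_{\mathbb P}(m^{-1/2})$. The second term is $o_{\mathbb P}(m^{-1/2})$, because the two limits in Proposition 8 coincide. The third is $O_{\mathbb P}(m^{-3/4})$ by Cauchy–Schwarz, since $\mathbb E\int_G(f_n-f)^2=O(1/m)$ and $\mathbb E\int_G\chi^2=O(m^{-1/2})$.

In case 1, the part outside $G$ is negligible by (5). In case 2, put $F_x=T_n(x)\mathbb 1_{x\in\mathcal L_n^0(t)\setminus G}$, and use the regions of Proposition 10 with $L=1$. By Lemma 7, (8), (10) and (11), the region $R_1\cup R_3$ contributes at most $(\varepsilon_A+o(1))v(m)$ to $\int\mathbb EF_x\,dx$.

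On $R_2$, Le Cam's inequality and (9) show that the process of marks is uniformly $o(1)$-close in total variation to the Poisson process with intensity $s(x)\pi$. In addition, $\mathbb EF_x^2$ is bounded there. Let $\bar T_s$ be the sum of $K(u)$ over the Poisson points up to time $s$. Letting $A\to\infty$, we obtain

$$\frac1{v(m)}\int\mathbb EF_x\,dx\to\int_0^\infty\mathbb E\big[\bar T_s\mathbb 1_{Z_s\ge0}\big]s^{-1-\gamma}\,ds=B.$$

The equality follows by conditioning on $N_s$. The integral is finite because the expectation is at most $s$ and decays exponentially in $s$. Lemmas 6 and 7 give $\operatorname{Var}\int F_x\,dx\le Ch^dm=o(m)$. Hence

$$\frac1m\int F_x\,dx=Bw_n+o_{\mathbb P}(\eta_n).$$

We next check that restricting the integral to $E_n$ does not change this. Fix $R$ and $x\in R_2$. By (8), $s\ge1/(2A)$ on $B(x,Rh)$. Each of the $2d$ coordinate half-balls of $B(x,Rh)$ thus has probability at least $cR^d/(An)$. If all of them contain an observation, then $x\in\Pi_n$, so $\mathbb P(x\notin\Pi_n)\le2d\,e^{-cR^d/A}$. As $R$ is arbitrary, Cauchy–Schwarz gives $\mathbb E[F_x\mathbb 1_{x\notin\Pi_n}]\to0$ uniformly on $R_2$. Together with the bound on $R_1\cup R_3$, this gives $\mathbb E\int_{\Pi_n^c}F_x\,dx=o(v(m))$.

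The same argument applies at every fixed level $u$ near $t$, with a constant $B_u$ that is continuous at $t$ by dominated convergence. Monotonicity in the level extends the expansion to $u_n$. □

## Bibliography

- Adler, R. J., Bobrowski, O. and Weinberger, S. (2014). Crackle: the homology of noise. *Discrete Comput. Geom.*, 52:680–704.
- Bobrowski, O., Mukherjee, S. and Taylor, J. E. (2017). Topological consistency via kernel estimation. *Bernoulli*, 23:288–328.
- Cadre, B. (2006). Kernel estimation of density level sets. *J. Multivariate Anal.*, 97:999–1023.
- Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, 48:1789–1814.
- Cavalier, L. (1997). Nonparametric estimation of regression level sets. *Statistics*, 29:131–160.
- Cheng, M.-Y., Hall, P. and Titterington, D. M. (1997). On the shrinkage of local linear curve estimators. *Stat. Comput.*, 7:11–17.
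- Dang, D., Laloë, T. and Servien, R. (2020). Exact asymptotic limit for kernel estimation of regression level sets. *Statist. Probab. Lett.*, 161:108721.
- Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.*, 21:196–216.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.
- Gadat, S., Klein, T. and Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.*, 44:982–1009.
- Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210.
- Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.*, 33:284–306.
- Hall, P., Marron, J. S., Neumann, M. H. and Titterington, D. M. (1997). Curve estimation when the design density is low. *Ann. Statist.*, 25:756–770.
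- Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 17:373–401.
- Laloë, T. and Servien, R. (2013). Nonparametric estimation of regression level sets using kernel plug-in estimator. *J. Korean Statist. Soc.*, 42:301–311.
- Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.*, 10:1181–1197.
- Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli*, 15:1154–1178.
- Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28:100–113.
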